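# Near-Zero Rates Make Penalized Maximum Likelihood Polynomially Suboptimal for Poisson Denoising with Approximately Sparse Dictionary Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Soni and Haupt showed that penalized maximum likelihood over quantized dictionary models denoises exactly sparse Poisson data without any assumption on the minimum rate. We show that, for approximately sparse data, the minimum rate changes the exponent of this estimator's mean-square error. Consider bounded $m\times n$ rate matrices, with $n$ between $m^2$ and a fixed power of $m$, whose columns have ordered coefficients at most $j^{-\alpha-1/2}$, $\alpha>1/2$, in a bounded dictionary of $m$ atoms. Up to logarithms, the worst-case error of the estimator is $m^{-\alpha/(\alpha+1)}$, while least squares over the same candidates attains the minimax rate $m^{-2\alpha/(2\alpha+1)}$. The gap persists if an oracle chooses the dictionary size (at most $m$) and the penalty (at least the prescribed level). We also find the exponent when the minimum rate is any negative power of $m$, and prove a similar gap for the low-rank estimator.**

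## I. Introduction

Photon counts in low-light imaging are usually modeled as independent Poisson variables. We arrange the counts in an $m\times n$ matrix $\mathbf Y$, for instance with one image patch per column, and write $p(\mathbf Y|\mathbf X^*)$ for their probability mass function under the rate matrix $\mathbf X^*$. The denoising task is to find an estimate $\mathbf X$ with small error
$$\mathrm{MSE}(\mathbf X)=\|\mathbf X-\mathbf X^*\|_F^2/(mn).$$

### A. Approximate Structure and Small Rates

Motivated by the methods of [2], [3], Soni and Haupt [1] analyzed penalized maximum likelihood over factorizations $\mathbf X=\mathbf{DA}$. When $\mathbf X^*$ has an exactly sparse or low-rank factorization, they obtain the parametric rate up to a logarithm.

Their analysis needs no lower bound on the rates. They add one atom to the dictionary, so that some candidate $\mathbf X^+$ dominates $\mathbf X^*$, and pay $\|\mathbf X^+-\mathbf X^*\|_1$ in the risk bound. They also point out that the analysis extends to polynomially decaying coefficients.

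For exactly sparse models the $\ell_1$ term is negligible. For approximately sparse models it is not: an entrywise approximation error $\varepsilon$ costs $\varepsilon$ in mean square, where one would hope for $\varepsilon^2$. We show that the estimator itself incurs this loss.

### B. Our Approach

In outline, the likelihood weights an error at an entry of rate $\mu$ by $1/\mu$. We place a faint texture on a chain of dark blocks. One atom can fit the texture along the whole chain, but only if its entries double from each block to the next. After about $\frac12\log_2(1/\mu)$ blocks, it produces an artifact of size $\varepsilon/\sqrt\mu$ in the bright region. The likelihood prefers this artifact to spending more atoms.

We repeat the construction with many textures, the $c$-th having frequency proportional to $1/c$. An additional atom is then always better spent on a new texture than on removing an artifact. Thus one matrix defeats a whole range of dictionary sizes.

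### C. Related Efforts

Soni, Jain, Haupt and Gonella [4] obtain the exponent $2\alpha/(2\alpha+1)$ for decaying coefficients under Gaussian noise. Their Poisson bounds assume a minimum rate and diverge as it tends to zero. Sambasivan and Haupt [5] prove minimax lower bounds for exactly sparse factors. McRae and Davenport [6] show that least squares and spectral methods need no minimum rate for low-rank matrices. Li and Raskutti [7] prove minimax optimality of penalized least squares for weakly sparse Poisson inverse problems with a known basis.

The lower bounds in [5]–[7] hold for all estimators, so they cannot separate likelihood from least squares. Spitzer et al. [8] compare the two approaches in a different setting, a low-dose inverse problem with a known operator. To our knowledge, no polynomial separation was known for dictionary or low-rank Poisson denoising.

Likelihood and minimum description length methods are known to fail in other settings, through large entropy [9] or misspecification [10]. That low-rank fitting can inflate entries carrying no weight is also known [11, Example 2], and our chain is a quantitative form of this effect. We use Maurey's sampling argument [12] twice. Our upper bounds are routine applications of [1], [13], [14]; the new result is the lower bound for the likelihood estimator.

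### D. Organization and Notation

Section II states the results and Section III proves them. Section IV discusses their scope, and Section V concludes.

We write $N=\max(m,n)$, $\ell=\log N$ (natural logarithm) and $[d]=\{1,\dots,d\}$. The number of nonzero entries of $\mathbf A$ is $\|\mathbf A\|_0$, the Euclidean norm is $|\cdot|$, and $\mathrm K(x,y)=x\log(x/y)-x+y$. A *bounded factorization with $r$ atoms* is a product $\mathbf{DA}$ of inner dimension $r$ whose factors have entries in $[-1,1]$. The symbol $\approx$ denotes equality up to constants and powers of $\ell$.

## II. Main Results

We use the estimators of [1] with $\mathrm X_{\max}=\mathrm A_{\max}=1$. Fix an integer $q\ge4$. Let $G$ consist of $0$ and the $N^q+1$ uniformly spaced levels in $[-1,1]$. A *candidate of size $p$* is a pair $\mathbf D\in G^{m\times(p+1)}$, $\mathbf A\in G^{(p+1)\times n}$ such that $\mathbf{DA}$ has entries in $[0,1]$. Let $\widehat{\mathbf X}_{p,\lambda}$ be the product of any candidate of size $p$ that minimizes
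$$-\log p(\mathbf Y|\mathbf{DA})+\lambda\|\mathbf A\|_0.\tag{1}$$

Put $\lambda_0=(q+2)\ell$. With code lengths measured in bits, the sparse estimator of [1] takes $\lambda=\lambda'\lambda_0$ for some $\lambda'>1$. Its low-rank estimator takes $\lambda=0$. For comparison, let $\widehat{\mathbf X}^{\rm LS}_p$ minimize $\|\mathbf Y-\mathbf{DA}\|_F^2+4\lambda_0\|\mathbf A\|_0$ over the same candidates.

**Theorem II.1.** *Let $N$ be sufficiently large in terms of $q$, and suppose that*
$$0<\varepsilon\le\mu\le\ell^{-100},\qquad \delta:=\varepsilon^2/\mu\ \ge\ \ell^{100}/\min(m,n).$$
*There is a matrix $\mathbf X^*$ with entries in $[\mu/2,1/2]$, entrywise within $\varepsilon$ of a bounded factorization with at most $\ell^{11}$ atoms, that has the following property. With probability at least $1-1/N$,*
$$\mathrm{MSE}(\widehat{\mathbf X}_{p,\lambda})\ge\ell^{-100}\,\varepsilon^2/\mu$$
*holds simultaneously for all minimizers and all $(p,\lambda)$ such that either*

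1. *$\lambda\ge\lambda_0$ and $p\le\ell^{-100}\delta n$, or*
2. *$\lambda\ge0$ and $p\le\ell^{-100}\delta\min(m,n)$.*

The quantity $\varepsilon^2/\mu$ is the right one, and least squares does not pay it.

**Theorem II.2.** *Let $N\ge3$, $p\le N$ and $N^{-2}\le\varepsilon\le1/8$. Let $\mathbf X^*$ have entries in $[\mathrm X_{\min},1/2]$, where $\mathrm X_{\min}\geq0$, and lie entrywise within $\varepsilon$ of a bounded factorization $\mathbf D'\mathbf A'$ with $p$ atoms. Put $\rho=(mp+\|\mathbf A'\|_0+n)\ell/(mn)$. Then, with constants depending only on $q$,*
$$\mathbb E\,\mathrm{MSE}(\widehat{\mathbf X}_{p,2\lambda_0})=O\Big(\frac{\varepsilon^2}{\mathrm X_{\min}+\varepsilon}+\rho\Big),\qquad \mathbb E\,\mathrm{MSE}(\widehat{\mathbf X}^{\rm LS}_p)=O(\varepsilon^2+\rho).$$
*The first bound also holds for $\widehat{\mathbf X}_{p,0}$, with $pn$ in place of $\|\mathbf A'\|_0$.*

We now turn to decaying coefficients. Fix $\alpha>1/2$ and $\kappa\in(0,\infty]$. Let $\mathcal C$ be the class of bounded factorizations $\mathbf X^*=\mathbf D^*\mathbf A^*$ with $m$ atoms such that

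- the $j$-th largest magnitude in each column of $\mathbf A^*$ is at most $j^{-\alpha-1/2}$, and
- the entries of $\mathbf X^*$ lie in $[m^{-\kappa},1/2]$.

The case $\kappa=\infty$ imposes no minimum rate.

**Corollary II.1.** *Let $m\to\infty$ with $m^2\le n\le m^{O(1)}$, and put $\kappa_*=\min\{\kappa,\alpha/(\alpha+1)\}$. Then*
$$\sup_{\mathcal C}\mathbb E\min_{p\le m,\ \lambda\ge\lambda_0}\mathrm{MSE}(\widehat{\mathbf X}_{p,\lambda})\ \approx\ \sup_{\mathcal C}\mathbb E\,\mathrm{MSE}(\widehat{\mathbf X}_{m,2\lambda_0})\ \approx\ m^{-\frac{2\alpha-\kappa_*}{2\alpha+1}},$$
*whereas*
$$\inf_{\widehat{\mathbf X}}\sup_{\mathcal C}\mathbb E\,\mathrm{MSE}(\widehat{\mathbf X})\ \approx\ \sup_{\mathcal C}\mathbb E\,\mathrm{MSE}(\widehat{\mathbf X}^{\rm LS}_m)\ \approx\ m^{-\frac{2\alpha}{2\alpha+1}}.$$

With no minimum rate, the first exponent is $\alpha/(\alpha+1)$. For example, coefficients decaying like $j^{-3/2}$ give $m^{-1/2}$ for likelihood and $m^{-2/3}$ for least squares. Because the minimum is inside the expectation, no rule for choosing $p$ and $\lambda$ in these ranges can close the gap.

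**Corollary II.2.** *Let $N$ be large and $\ell^{100}/\min(m,n)\le\varepsilon\le\ell^{-100}$. Let $\mathcal L$ contain the matrices with entries in $[0,1/2]$ that are entrywise within $\varepsilon$ of a bounded factorization with $r=\lfloor\ell^{11}\rfloor$ atoms. Then*
$$\min_{p\le\min(m,n)}\sup_{\mathcal L}\mathbb E\,\mathrm{MSE}(\widehat{\mathbf X}_{p,0})\approx\varepsilon,\qquad \sup_{\mathcal L}\mathbb E\,\mathrm{MSE}(\widehat{\mathbf X}^{\rm LS}_r)=O\Big(\varepsilon^2+\frac{\ell^{12}}{\min(m,n)}\Big).$$

For $m=n$ and $\varepsilon=n^{-1/2}$, these are $n^{-1/2}$ and $n^{-1}$ up to logarithms.

## III. Proofs of Main Results

We first construct the matrix of Theorem II.1 and establish an inequality for its likelihood. In this part $N$ is large, and implied constants depend only on $q$.

**Parameters.** Set
$$M=\lceil\ell^{10}\rceil,\quad \eta=1/M,\quad a=\eta^3\varepsilon,\quad b=\eta a/\sqrt\mu,\quad \mathcal E=mna^2/\mu,$$
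$$R=\lceil\delta m\rceil,\quad P=\lfloor\eta^9\delta n\rfloor,\quad n_c=\lfloor n/(4\ell^2c)\rfloor\quad(c\in[P]).$$
Let $T$ be the largest integer with $4^T\mu\le\eta$, and put
$$\theta=1/(100T^3),\qquad \nu=\lfloor m/(TR)\rfloor,\qquad \omega=5\nu TRa^2/(2\mu).$$
The hypotheses give $\mu\ge\delta\ge1/N$, and
$$1\le T\le\ell-2,\quad b^2=\eta^8\delta,\quad 2a\ell\le\min(b,\eta\mu/2),\quad P\ge\ell^{-100}\delta n,$$
$$\mathcal E=\eta^6\delta mn\ge\eta^{-3}\max(N,mP),\quad n_c\ge\frac n{8\ell^2c},\quad \frac{\mathcal E}n\le\omega\le\frac{3\mathcal E}n.$$

**The matrix.** Assign $\nu$ rows to each *type* $(u,k)\in[T]\times[R]$; any remaining rows have no type. Assign $n_c$ columns to each *class* $(v,c)\in\{0,\dots,T\}\times[P]$. This uses at most $n/2$ columns, and we call the others *free*. Separately, fix $M$ disjoint *groups* of $\lfloor m/M\rfloor$ rows.

An entry of type $(u,k)$ and class $(v,c)$ is *dark* if $v\in\{u-1,u\}$. Let $\mathbf B$ equal $\mu$ on dark entries and $1/4$ elsewhere. It has at most $T+2$ distinct columns. Given reals $g_{u,k,c}$ and signs $\sigma_{h,j}$, define
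$$X^*_{i,j}=\begin{cases}\mu+a\,2^{u-v}g_{u,k,c}&\text{on dark entries},\\ 1/4+b\,\sigma_{h,j}&\text{if $i$ is in group $h$ and $j$ is free},\\ 1/4&\text{otherwise.}\end{cases}$$

Two definitions are needed to specify $g$ and $\sigma$. Let $\phi$ be the Huber function, equal to $z^2$ for $|z|\le\ell$ and to $2\ell|z|-\ell^2$ otherwise. Let $\Phi$ be its sum over the coordinates of a vector. For a subspace $W$ of vectors $w=(w_0,\dots,w_T)\in(\mathbb R^J)^{T+1}$, for $\gamma\in\mathbb R^J$ and for $u\in[T]$, put
$$f_u(W,\gamma)=\min_{w\in W}\big\{\Phi(w_{u-1}-2\gamma)+\Phi(w_u-\gamma)+4^{-T}|w|^2\big\}.$$

Next, for each class $(v,c)$ with $c\le J$, choose $M$ vectors in $G^{N+1}$, using at most $\eta^2RJ/\ell^2$ nonzero entries over all these classes. Average the vectors of each class to get a matrix with $(T+1)J$ columns. Its rows and the indicators of the $T+1$ blocks span a subspace. Let $\mathcal W_J$ be the family of subspaces obtained in this way.

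Let $\mathbf O$ be an $R\times R$ orthogonal matrix with entries bounded in magnitude by $\sqrt{2/R}$, such as the discrete cosine matrix. By Lemma III.3, we can fix $g$ and $\sigma$ with the following properties.

- **(P1)** All entries of $g$ and of the vectors $\mathbf O^Tg_{u,\cdot,c}$ have magnitude at most $\ell$. For every $c$, $\sum_{u,k}g_{u,k,c}^2\le(1+\eta)TR$.
- **(P2)** Every candidate of size $p\le P$ with $\|\mathbf A\|_0\le\ell^8n$ has $\mathrm{MSE}\ge b^2/16$.
- **(P3)** For all $J\le P$ and $W\in\mathcal W_J$,
$$\sum_{u,k}f_u\big(W,(g_{u,k,c})_{c\le J}\big)\ge5TR\,\big[J-(1-\theta)\dim W-O(\eta J)\big].$$

The entries of $\mathbf X^*$ lie in $[\mu/2,1/2]$. Deleting the terms in $g$ changes each entry by at most $2a\ell\le\varepsilon$, and leaves a bounded factorization with $T+2+M\le\ell^{11}$ atoms. Since $b^2/16\ge\ell^{-100}\delta$, it remains to show that the estimates have $\mathrm{MSE}\ge b^2/16$.

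**The likelihood.** A *cell* is the intersection of one row with one class. The matrix $\mathbf X^*$ is constant on each cell, and a bar denotes the average over a cell. Put $t=(q+1)/(q+3/2)$. For a nonnegative matrix $\mathbf X$ with positive cell averages, define the nonnegative quantities
$$\mathcal K(\mathbf X)=\sum_{\rm cells}n_c\,\mathrm K(\bar Y,\bar X),\qquad V(\mathbf X)=\sum_{\rm cells}n_c\bar Y\Big[1-\overline{(X/\bar X)^t}\Big].$$

**Lemma III.1.** *With probability at least $1-1/N$, the following hold. First,*
$$|\bar Y-X^*|\le\eta a\ \text{ on dark cells},\qquad|\bar Y-X^*|\le b\ \text{ on other cells}.\tag{2}$$
*Second, every estimate $\widehat{\mathbf X}=\widehat{\mathbf D}\widehat{\mathbf A}$ covered by Theorem II.1 that has $\mathrm{MSE}<b^2/16$ satisfies $p+1>\ell^8$ and*
$$\mathcal K(\widehat{\mathbf X})+V(\widehat{\mathbf X})+\frac\ell4\|\widehat{\mathbf A}\|_0\le\omega\sum_{c>p-T-1}n_c+O(\eta\ell^2\mathcal E).\tag{3}$$

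*Proof:* On a cell of rate $x$, Bernstein's inequality gives
$$\Pr(|\bar Y-x|>z)\le2\exp\big(-n_cz^2/(2x+2z)\big).$$
Since $n_cb^2\ge\ell^8/8$, both (2) and $\sum Y_{i,j}\le mn$ hold with probability at least $1-N^{-2}$. All $\bar Y$ are then positive, so every minimizer of (1) has positive cell averages.

Let the subscript f denote restriction to the free columns. Up to a term depending only on $\mathbf Y$, we have $-\log p(\mathbf Y|\mathbf X)=\mathcal K(\mathbf X)-\Lambda(\mathbf X)$, where
$$\Lambda(\mathbf X)=\sum_{\text{entries of cells}}Y\log\frac X{\bar X}+\log\frac{p(\mathbf Y_{\rm f}|\mathbf X_{\rm f})}{p(\mathbf Y_{\rm f}|\mathbf X^*_{\rm f})}.$$
Given the cell totals, the counts in each cell are uniform multinomial. The $t$-th power of the likelihood ratio on the free columns has mean at most one. Hence
$$\mathbb E\big[e^{t\Lambda(\mathbf X)}\,\big|\,\text{totals}\big]\le\prod_{\rm cells}\Big(\overline{(X/\bar X)^t}\Big)^{n_c\bar Y}\le e^{-V(\mathbf X)}.$$

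For each $p\le P$ there are $e^{O(mP\ell)}$ dictionaries, and
$$\sum_{\mathbf A}e^{-(q+1)\ell\|\mathbf A\|_0}\le(1+2/N)^{(p+1)n}\le e^{2n}.$$
By Markov's inequality and a union bound, with probability at least $1-N^{-2}$ all candidates of size at most $P$ with positive cell averages satisfy $t\Lambda+V\le(q+1)\ell\|\mathbf A\|_0+O(\eta\mathcal E)$. Dividing by $t$ gives
$$\Lambda+V\le(q+\tfrac32)\ell\|\mathbf A\|_0+O(\eta\mathcal E).\tag{4}$$
Also $\mathbb Ee^{-\Lambda(\mathbf B)}\le e^{4b^2mn}$, so $-\Lambda(\mathbf B)=O(\eta\mathcal E)$ with probability at least $1-N^{-2}$. We work on these three events.

Suppose that $\mathrm{MSE}(\widehat{\mathbf X})<b^2/16$, and put $s=\|\widehat{\mathbf A}\|_0$. By (P2), $s>\ell^8n$, and therefore $p+1>\ell^8$.

Put $p^\circ=p-T-1$. Form $\mathbf X^\circ$ by adding $a2^{u-v}g_{u,k,c}$ to $\mathbf B$ at *every* entry of type $(u,k)$ and class $(v,c)$ with $c\le p^\circ$, whether dark or not. Each such $c$ needs one atom, with entries $a2^ug_{u,k,c}$ and coefficients $2^{-v}$. Thus $\mathbf X^\circ$ is a bounded factorization with $p+1$ atoms and at most $2n$ nonzero coefficients. Its entries lie in $[\mu/2,1/2]$, and $\Lambda(\mathbf X^\circ)=\Lambda(\mathbf B)$. Rounding its factors to $G$ gives a candidate, changing each entry by $O(N^{-4})$ and the log-likelihood by $O(1)$.

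We bound $\mathcal K(\mathbf X^\circ)$ using (2), (P1) and $\mathrm K(y,x)\le(y-x)^2/(2\min(x,y))$.

- Cells that are not dark contribute $O\big(mn(b^2+4^Ta^2\ell^2)\big)=O(\eta\ell^2\mathcal E)$.
- Dark cells with $c\le p^\circ$ contribute $O(\eta^2\mathcal E)$.
- On dark cells with $c>p^\circ$, we have $\mathrm K(\bar Y,\mu)\le[(X^*-\mu)^2+O(\eta\ell a^2)]/(2(1-\eta)\mu)$. For each $c$, the sum of $(X^*-\mu)^2$ over these cells is at most $5\nu a^2(1+\eta)TR$.

Altogether,
$$\mathcal K(\mathbf X^\circ)\le\omega\sum_{c>p^\circ}n_c+O(\eta\ell^2\mathcal E).\tag{5}$$

Let $\bar\lambda=\max(\lambda,\lambda_0)$. If $\lambda<\lambda_0$, we are in case 2 of the theorem, where $\lambda_0s\le\lambda_0(p+1)n=O(\eta\mathcal E)$. In either case, optimality gives
$$\mathcal K(\widehat{\mathbf X})-\Lambda(\widehat{\mathbf X})+\bar\lambda(s-2n)\le\mathcal K(\mathbf X^\circ)+O(\eta\mathcal E).$$
Since $s>\ell^8n$, we have $\bar\lambda(s-2n)\ge(q+\frac74)\ell s$. Now (4) and (5) give (3). ∎

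### A. Proof of Theorem II.1

Fix $\mathbf Y$ in the event of Lemma III.1, and suppose that some estimate has $\mathrm{MSE}<b^2/16$. By (3), $s=\|\widehat{\mathbf A}\|_0=O(\mathcal E/\ell)$. We derive a contradiction.

*Step 1: Sampling the columns.* From each class $(v,c)$, draw $M$ columns of $\widehat{\mathbf A}$ uniformly with replacement. Let $s_{v,c}$ be their total number of nonzero entries. Multiplying their average by $\widehat{\mathbf D}$ gives a value $\widetilde X$ for each cell of the class. With $\psi(z)=a^2\phi(z/a)$, put
$$U=\frac1{2\mu}\Big[\sum_{\text{dark cells}}n_c\,\psi(\widetilde X-X^*)+4^{-T}\sum_{\rm cells}n_c(\widetilde X-B)^2\Big].$$

The function $\psi$ is $2a\ell$-Lipschitz. By (2), replacing $X^*$ with $\bar Y$ changes the first term of $U$ by $O(\eta\ell\mathcal E)$. After this replacement, Lemma III.4 bounds its expectation by $(1+2\eta)(\mathcal K(\widehat{\mathbf X})+V(\widehat{\mathbf X}))$.

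By Jensen's inequality and $4^{T+1}\mu>\eta$, the second term has expectation at most
$$(2/\eta)\|\widehat{\mathbf X}-\mathbf B\|_F^2=O(mnb^2/\eta)=O(\eta\mathcal E).$$
Here we used the assumed bound on the MSE, and $|X^*-B|\le b$.

Also $\mathbb E\sum_{v,c}n_cs_{v,c}\le Ms$. Since $1/(1+\eta)+\eta/2<1$, Markov's inequality gives a draw with $U\le(1+\eta)\mathbb EU$ and $\sum n_cs_{v,c}\le2M^2s$. Fix this draw. By (3),
$$U\le\omega\sum_{c>p^\circ}n_c+O(\eta\ell^2\mathcal E).\tag{6}$$

*Step 2: A lower bound on $U$.* For each $J\le P$,
$$\sum_v\sum_{c\le J}s_{v,c}\le2M^2s/n_J=O(\eta^4\ell RJ)\le\eta^2RJ/\ell^2.$$
The sampled columns with $c\le J$, padded with zeros, therefore define a subspace $W_J\in\mathcal W_J$ of dimension at most $p+T+2$. Each row of $(\widetilde X-B)/a$, restricted to these classes, belongs to $W_J$.

Put $n_{P+1}=0$ and $p^-=\lceil(1-\theta)(p+T+2)\rceil$. We sum by parts and use (P3) together with $f_u\ge0$:
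$$\begin{aligned}U&\ge\frac{\nu a^2}{2\mu}\sum_{J=1}^P(n_J-n_{J+1})\sum_{u,k}f_u\big(W_J,(g_{u,k,c})_{c\le J}\big)\\&\ge\omega\sum_{J=1}^P(n_J-n_{J+1})\big[(J-p^-)_+-O(\eta J)\big]\\&\ge\omega\sum_{c>p^-}n_c-O(\eta\mathcal E).\end{aligned}\tag{7}$$

*Step 3: Comparison.* Since $p+1>\ell^8$ and $T\le\ell$, we have $p^\circ-p^-\ge\theta p-2T-4\ge\theta p/2$. Consequently
$$\omega\sum_{p^-<c\le p^\circ}n_c\ge\frac{\mathcal E}n\cdot\frac{\theta p}2\cdot\frac n{8\ell^2p}\ge\frac{\mathcal E}{1600\,\ell^5}.$$
By (6) and (7), the left side is $O(\eta\ell^2\mathcal E)=O(\ell^{-8}\mathcal E)$. This is a contradiction for large $N$. ∎

### B. Proof of Theorem II.2

Following [1], round $\mathbf D'$ and $\mathbf A'$ to $G$, and append an all-ones atom whose coefficient is the level nearest $2\varepsilon$. The total rounding error per entry is at most $(2p+1)N^{-4}\le\varepsilon$. This gives a candidate $\mathbf X^+$ with $0\le X^+-X^*\le4\varepsilon$, and so
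$$\mathrm K(X^*,X^+)\le\frac{(X^+-X^*)^2}{X^+}\le\frac{16\varepsilon^2}{\mathrm X_{\min}+4\varepsilon}.$$

We use the bound of Li and Barron [13]. If $\sum e^{-\mathrm{pen}}\le1$ over the candidates, then the minimizer of $-\log p(\mathbf Y|\mathbf X)+2\,\mathrm{pen}(\mathbf X)$ satisfies
$$\mathbb E\sum_{i,j}\Big(\sqrt{\widehat X_{i,j}}-\sqrt{X^*_{i,j}}\Big)^2\le\min_{\mathbf X}\Big\{\sum_{i,j}\mathrm K(X^*_{i,j},X_{i,j})+2\,\mathrm{pen}(\mathbf X)\Big\}.\tag{8}$$
We may take $\mathrm{pen}=m(p+1)\log|G|+\lambda_0\|\mathbf A\|_0+4$, because $(1+2N^{-2})^{(N+1)N}\le e^4$. For $\lambda=0$ we take the constant $(p+1)(m+n)\log|G|$. Both likelihood bounds follow from $(x-y)^2\le4(\sqrt x-\sqrt y)^2$ on $[0,1]$.

For least squares we argue as in [14], with the first penalty. Put $\boldsymbol\Xi=\mathbf Y-\mathbf X^*$ and $\boldsymbol\Delta=\mathbf X-\mathbf X^*$. Since $e^z-1-z\le z^2$ for $|z|\le1$, we have $\mathbb Ee^{\langle\boldsymbol\Xi,\boldsymbol\Delta\rangle/2}\le e^{\|\boldsymbol\Delta\|_F^2/8}$. Hence
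$$\mathbb E\max_{\mathbf X}\big[2\langle\boldsymbol\Xi,\boldsymbol\Delta\rangle-\tfrac12\|\boldsymbol\Delta\|_F^2-4\,\mathrm{pen}(\mathbf X)\big]\le0.$$
Comparing the minimizer with $\mathbf X^+$ gives
$$\tfrac12\mathbb E\|\widehat{\mathbf X}^{\rm LS}_p-\mathbf X^*\|_F^2\le\|\mathbf X^+-\mathbf X^*\|_F^2+4\,\mathrm{pen}(\mathbf X^+).\qquad∎$$

### C. Proof of Corollary II.1

*Lower bound for likelihood.* Put $h=m^{(1+\kappa_*)/(2\alpha+1)}$, so that the claimed rate is $h/m$. Apply Theorem II.1 with $\mu=2m^{-\kappa_*}$ and $\varepsilon=h^{-\alpha}$. We have $\varepsilon\le\mu$ because $\kappa_*\le\alpha/(\alpha+1)$. Also $\delta=h/(2m)$ and $R\le h$. Since $n\ge m^2$, case 1 covers every $p\le m$.

It remains to check that $\mathbf X^*\in\mathcal C$. As atoms, take the distinct columns of $\mathbf B$, the $M$ group indicators and, for each $u$, the columns of $\sqrt{R/2}\,\mathbf O$ repeated over the rows of types $(u,\cdot)$. There are at most $T+2+M+TR\le m$ of them.

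Every column has one coefficient equal to $1$. A free column has $M$ more, of magnitude $b\le(M+1)^{-\alpha-1/2}$. By (P1), any other column has at most $2R$ more, each of magnitude at most
$$2a\ell\sqrt{2/R}\le3\ell\eta^3R^{-\alpha-1/2}\le(2R+1)^{-\alpha-1/2}.$$

*Upper bounds.* Let $\mathbf X^*\in\mathcal C$, and keep the $\lceil h\rceil$ largest coefficients in each column. The rest have $\ell_1$ norm $\tau=O(h^{1/2-\alpha})\le1$. Sample $\lceil h\rceil$ of their atoms with probabilities proportional to the magnitudes, and give each the coefficient $\pm\tau/\lceil h\rceil$ with its original sign. By Hoeffding's inequality, some sample has entrywise error $O(h^{-\alpha}\sqrt\ell)$.

Theorem II.2 now applies with $p=m$ and $\rho=O(\ell h/m)$, and gives the likelihood bound. The same argument with $h=m^{1/(2\alpha+1)}$ gives the least squares bound.

*Minimax lower bound.* This is the usual hypercube argument. Put $h=\lceil m^{1/(2\alpha+1)}\rceil$ and $\varepsilon'=h^{-\alpha}/\ell^2$. Start from the constant matrix $1/4$. In each column, add independent uniform signs times $\varepsilon'$ on $h$ disjoint blocks of $\lfloor m/h\rfloor$ rows.

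Expand the signs in the cosine basis. By Hoeffding's inequality, the matrix belongs to $\mathcal C$ except with probability at most $2hne^{-\ell^2/2}$. Flipping one sign changes the law of $\mathbf Y$ by Kullback–Leibler divergence $O(m\varepsilon'^2/h)=o(1)$. The Bayes risk is therefore at least a constant times $\varepsilon'^2$. Estimates may be clipped to $[0,1]$, so the exceptional event contributes negligibly. ∎

### D. Proof of Corollary II.2

The upper bounds follow from Theorem II.2 with $p=r$. For the lower bound we may assume $m\le n$, since the problem with $\lambda=0$ is symmetric under transposition. Theorem II.1 with $\mu=\varepsilon$ handles $p\le\ell^{-100}\varepsilon m$.

For larger $p$, take $\mathbf X^*\equiv1/2$. In the first $p$ rows, lower the rate to $1/4$ wherever $Y_{i,j}=0$. After rounding, this is a candidate of size $p$. Since $e^{-1/2}>1/2$, it increases the log-likelihood by at least $pn/8$ with probability tending to one. By concavity and $\operatorname{rank}(\widehat{\mathbf X}-\mathbf X^*)\le p+2$,
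$$pn/8\le2\langle\boldsymbol\Xi,\widehat{\mathbf X}-\mathbf X^*\rangle\le2\sqrt{p+2}\,\|\boldsymbol\Xi\|_{\rm op}\|\widehat{\mathbf X}-\mathbf X^*\|_F.$$
A matrix with independent centered entries and bounded fourth moments has expected operator norm $O(\sqrt n)$ [15]. Thus, with probability at least $1/2$, the MSE is at least a constant times $p/m>\ell^{-100}\varepsilon$. ∎

### E. Useful Lemmata

The first lemma says that a subspace loses a fraction $\theta$ of its dimension if it must follow the chain without growing.

**Lemma III.2.** *Let $J\le N$, let $W\subseteq(\mathbb R^J)^{T+1}$ have dimension $d$, and let $\gamma$ be standard Gaussian in $\mathbb R^J$. For large $N$,*
$$\frac1T\sum_{u=1}^T\mathbb Ef_u(W,\gamma)\ge5[J-(1-\theta)d]-\eta J.$$

*Proof:* First replace $\Phi$ by $|\cdot|^2$. Define quadratic forms on $W$ by
$$Q_u(w)=|w_{u-1}|^2+|w_u|^2+4^{-T}|w|^2,\qquad S_u(w)=\tfrac15|w_{u-1}-2w_u|^2+4^{-T}|w|^2.$$
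The objective is $Q_u(w)-2\langle\gamma,2w_{u-1}+w_u\rangle+5|\gamma|^2$, and $|2w_{u-1}+w_u|^2=5(Q_u-S_u)(w)$. Minimizing in a $Q_u$-orthonormal basis shows that the expected minimum is $5(J-d+d_u)$, where $d_u$ is the sum of the eigenvalues of $S_u$ relative to $Q_u$.

We claim that $\sum_ud_u\ge\theta'd$, where $\theta'=T\theta=1/(100T^2)$. Otherwise fewer than $d$ eigenvalues exceed $\theta'$, counted over all $u$. Intersecting the spans of the remaining eigenvectors gives $w\ne0$ with $S_u(w)\le\theta'Q_u(w)$ for every $u$. That is,
$$\tfrac15|w_{u-1}-2w_u|^2+(1-\theta')4^{-T}|w|^2\le\theta'\big(|w_{u-1}|^2+|w_u|^2\big).\tag{9}$$

The first term gives $2|w_u|-|w_{u-1}|\le(|w_{u-1}|+|w_u|)/(4T)$. Hence $|w_u|\le\frac12(1+\frac1{2T})|w_{u-1}|$, and so $|w_u|\le2^{1-u}|w|$. The second term of (9), at $u=T$, now gives $1-\theta'\le20\theta'$. This is false, and the claim follows.

Finally we restore $\Phi$. The residual of the quadratic problem on blocks $u-1$ and $u$ is $(\mathbf I-\mathbf H)(2\gamma,\gamma)$, where $\mathbf H$ is the hat matrix of a ridge regression and has eigenvalues in $[0,1]$. Each coordinate is centered Gaussian with variance at most $5$.

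Except with probability $4Je^{-\ell^2/10}$, all these coordinates are smaller than $\ell$ in magnitude. The quadratic minimizer is then a local, hence global, minimizer of the convex Huber objective, with the same value. The quadratic minimum is at most $5|\gamma|^2$, so by Cauchy–Schwarz the exceptional event costs at most $\eta J$ in expectation. ∎

**Lemma III.3.** *For large $N$, there are $g$ and $\sigma$ satisfying (P1)–(P3).*

*Proof:* Take independent standard Gaussians $g$ and independent uniform signs $\sigma$. Each property holds with probability $1-o(1)$. For (P1), this follows from Gaussian and chi-square tail bounds, since $\eta^2R\ge\ell^2$.

For (P2), let $n_{\rm f}\ge n/2$ be the number of free columns, and consider a candidate that violates it. From each group select the row with the smallest error on the free columns. The selected rows form a product $\mathbf D'\mathbf A$, where $\mathbf D'$ has $M$ rows, and their squared error on these columns is below $b^2Mn_{\rm f}/4$.

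The signs of $\mathbf D'\mathbf A-1/4$ therefore disagree with $\sigma$ in fewer than a quarter of the positions. For fixed $(p,\mathbf D',\mathbf A)$, this has probability at most $e^{-Mn_{\rm f}/8}\le e^{-\ell^{10}n/16}$. There are only $\exp O(\ell MP+\ell^9n)=\exp O(\ell^9n)$ such triples.

For (P3), listing the positions and values of the nonzero entries gives
$$|\mathcal W_J|\le(1+2N^{q+3})^{\eta^2RJ/\ell^2}\le e^{\eta^2RJ}.$$
Fix $W$, and let $Z$ be the left side of (P3). Since $(\phi')^2\le4\phi$, the function $\sqrt Z$ is $\sqrt5$-Lipschitz in $g$. The Gaussian Poincaré and concentration inequalities [16] give
$$(\mathbb E\sqrt Z)^2\ge\mathbb EZ-5,\qquad\Pr(\sqrt Z<\mathbb E\sqrt Z-y)\le e^{-y^2/10}.$$
Take $y^2=20\eta^2RJ$, and note that $\mathbb EZ\le5TRJ$. Then $Z\ge\mathbb EZ-O(\eta TRJ)$ except with probability $e^{-2\eta^2RJ}$. Lemma III.2 and a union bound over $W$ and $J$ finish the proof. ∎

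**Lemma III.4.** *Let $x$ be a nonnegative random variable with finite mean $\bar x>0$, let $\tilde x$ be the average of $M$ independent copies, and let $|y-\mu|\le\eta\mu$. For large $N$,*
$$\mathbb E\psi(\tilde x-y)\le2\mu(1+2\eta)\big\{\mathrm K(y,\bar x)+y\,[1-\mathbb E(x/\bar x)^t]\big\}.$$

*Proof:* We have $|\psi'|\le2a\ell\le2\eta\mu$, and $\psi'$ is $2$-Lipschitz. If $\bar x\ge2\mu$, the left side is at most $4\eta\mu\bar x$, while $\mathrm K(y,\bar x)\ge\bar x/11$. So we may assume $\bar x<2\mu$.

For $|z-y|\le a\ell$, we have $|\partial_z\mathrm K(y,z)|=|z-y|/z\ge|\psi'(z-y)|/(2\mu(1+2\eta))$. By convexity of $\mathrm K(y,\cdot)$, the inequality persists outside this interval. Integrating gives
$$\psi(\bar x-y)\le2\mu(1+2\eta)\mathrm K(y,\bar x).$$

Split $\zeta=x/\bar x-1$ into $\zeta1_{\{\zeta\le1\}}$ and $\zeta1_{\{\zeta>1\}}$, and center both parts. Apply the Lipschitz bound on $\psi'$ to the average of the first part, and the bound on $|\psi'|$ to the average of the second. Since $1/M=\eta$,
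$$\mathbb E\psi(\tilde x-y)\le\psi(\bar x-y)+8\eta\mu^2\,\mathbb E\min(\zeta^2,|\zeta|).$$
Finally,
$$1-\mathbb E(1+\zeta)^t=\mathbb E[1+t\zeta-(1+\zeta)^t]\ge c_t\,\mathbb E\min(\zeta^2,|\zeta|)$$
for a constant $c_t>0$ depending only on $t$. The claim follows once $\eta\le c_t/8$. ∎

## IV. Discussion

The guarantees of [1] for exactly sparse and exactly low-rank matrices are unaffected. Theorem II.1 limits their extension to approximate models. Taking $\mu=\varepsilon$ shows that the linear dependence on the approximation error in [1, Lemma III.1] cannot be improved to any higher power. Taking larger $\mu$ shows that a quadratic approximation term must carry a factor $1/\mathrm X_{\min}$, up to logarithms.

In [1], the Cramér–Rao bound is cited as evidence that small rates need not make estimation harder. Corollary II.1 supports this for the minimax mean-square error, whose exponent does not depend on $\kappa$. The loss comes from the weights that the likelihood assigns to dark entries.

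Indeed, adding noise removes the loss. Add an independent $\mathrm{Poisson}(1)$ count to each observation, and minimize (1) with rates $\mathbf{DA}+1$ and $\lambda=2\lambda_0$. For $x,y\in[0,1]$,
$$\mathrm K(x+1,y+1)\le(x-y)^2\le8\big(\sqrt{x+1}-\sqrt{y+1}\big)^2.$$
So (8) gives this estimator the same bound $O(\varepsilon^2+\rho)$ as least squares.

Our lower bounds concern exponents; the logarithmic powers are large and have not been optimized. They apply to the quantized linear factorizations of [1], whose factors may have either sign. They do not cover nonnegative factors, exponential links or convex penalties. Penalties $0<\lambda<\lambda_0$ are covered only for the sizes in case 2 of Theorem II.1. In Corollary II.2, a second matrix is used for the large values of $p$.

## V. Conclusions

We determined, up to logarithms, the worst-case mean-square error of the estimators of [1] on classes of approximately sparse and approximately low-rank matrices. In the ranges considered, an entrywise approximation error $\varepsilon$ costs $\varepsilon^2/(\mathrm X_{\min}+\varepsilon)$ for penalized likelihood and $\varepsilon^2$ for least squares. For decaying coefficients and no minimum rate, the exponent falls from $2\alpha/(2\alpha+1)$ to $\alpha/(\alpha+1)$. We leave open whether the same gap occurs with nonnegative factors.
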